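# The Price of a Lag Moment: A Sharp Exchange Rate for Energy-Only Laplace-Pole Banks

Claude

*Autonomous unpublished manuscript*

## Abstract

If mode energies already identify a spectrum, what does a pole bank gain from its complex lag moments? We answer by counting modes. Reproducing an arbitrary linear score of an $M$-mode bank with lag moments, to relative error $\varepsilon$, takes
$$\Bigl(\frac{2}{\pi^2}+o(1)\Bigr)M\log^2\frac1\varepsilon$$
energy-only modes in the worst case. The constant is sharp, the estimate is uniform in $M$, and the replacement poles may be placed anywhere. We also determine how a damping floor changes this count.

For each fixed score whose residues are not all real, the error decays at an exact geometric rate, given by a minimal-capacity problem in the pole disc. On local Gaussian alternatives, the squared relative error is the fraction of information lost by the best measurable head. A nonlinear classifier therefore cannot recover the loss.

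## 1 Introduction

A bank of stable recurrent modes summarizes a long record by a few time averages. ALPHABET (Ko et al. 2026) keeps two kinds for each mode: its energy, and its complex moments at lags 1, 2 and 4. The identification theorem in that paper uses only the energies, which determine the spectrum as the pole varies. Yet its largest ablation loss, 5.48 points of balanced accuracy, comes from removing the lag moments and using a nonlinear head. That contrast does not survive the authors' multiplicity correction, but it raises a question that identification cannot settle: how many energies is a lag moment worth?

We turn this into a problem about rational functions. A linear score of the descriptor corresponds to a rational function whose nonzero poles are those of the bank. Energies supply real residues, and lag moments supply complex ones. In the language of planar flow, an energy is a source and a lag moment adds a vortex. No collection of sources has circulation, so a bank that imitates a vortex must spend poles along an entire path leading away from it.

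We prove three results. First, we find the sharp worst-case exchange rate between the two descriptors, jointly in the number of modes, the damping floor and the accuracy. Second, we find the exact geometric rate for every fixed score. Third, we show that these approximation errors measure what any head can recover, both from population values and from Gaussian records.

## 2 Related Work

**Filter-bank spectral measurements.** The relation between filter-state covariances and interpolation data for a spectrum is classical (Byrnes, Georgiou, and Lindquist 2000; Georgiou 2002), and identity (2) below is an instance of it. Karlsson and Georgiou (2013) bound the spectral uncertainty left by such data. An energy retains only the real part of one interpolation value. Ko et al. (2026) show that the continuum of energies is characteristic and that no finite bank is, without comparing the sizes of the two descriptors. Ran-Milo et al. (2024) separate real from complex recurrences. Both of our banks have complex poles, and they differ only in their readout.

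**Rational approximation.** Root-exponential rates go back to Newman (1964). Trefethen, Nakatsukasa, and Weideman (2021) explain the tapered pole densities behind them, and Cao (2026) applies rational approximation rates to linear recurrences. For functions with branch points, the optimal geometric rate is governed by a set of minimal capacity (Gonchar and Rakhmanov 1989; Baratchart, Stahl, and Yattselev 2012). We use that theorem for the upper bound in Theorem 2. It gives no uniformity in the target. Nor does it give our lower bounds, since our targets are already rational and the difficulty comes from restricting the residues.

Other restrictions have been studied, including unit residues (Korevaar 1964) and positive Lorentzian weights. Huang et al. (2025) compare the polynomial mode counts known for positive weights with the polylogarithmic counts for complex weights. We know of no earlier sharp rate for signed real residues with free poles.

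**Borrowed techniques.** Our lower bounds use Newman's logarithmic integral, Beurling's circular projection, and level sets in the spirit of Gonchar (1978). The uniform upper bound combines rational Gauss quadrature (Gonchar 1978; Beckermann and Reichel 2009), a $\bar\partial$-representation in the manner of Dyn'kin (1997), and a multipole tree (Greengard and Rokhlin 1987).

## 3 Modal Scores

**Notation.** Write $\mathbb D$ for the open unit disc, $\mathbb T$ for its boundary, and $\|\cdot\|$ for the norm of $L^2(\mathbb T,d\theta/2\pi)$. Spectral densities are taken with respect to $d\theta/2\pi$. For $p\in\mathbb D$, set
$$P_p(z)=\frac{1-|p|^2}{|z-p|^2}\quad(z=e^{i\theta}),\qquad k_p(z)=\frac1{z-p}-\frac1z .$$

### 3.1 Pole moments

Fix a stationary complex excitation $e_t$ with spectral measure $\mu$. A mode with pole $p\neq0$ has state $Z_t=pZ_{t-1}+e_t$ and normalized moments
$$R_\tau(p)=(1-|p|^2)\,\mathbb E\bigl[Z_t\overline{Z_{t-\tau}}\bigr]=\int z^\tau P_p(z)\,\mu(d\theta).\tag{1}$$
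A *lag bank* reports $R_0,R_1,R_2,R_4$ for each mode. An *energy-only bank* reports $R_0$. Both also receive the variance $\mu(\mathbb T)$. We omit ALPHABET's input gain and logarithmic conditioning, which are invertible transformations of these coordinates. A *score* is a real linear combination of the real and imaginary parts of the reported values.

### 3.2 Scores as rational functions

Let $\mathcal R$ be the rational functions that have all poles in $\mathbb D$ and are $O(z^{-2})$ at infinity. For $f\in\mathcal R$, the symbol $s_f=2\operatorname{Re}(zf)$ has mean zero on $\mathbb T$, and $\|s_f\|^2=2\|f\|^2$. On $\mathbb T$, for $\tau\ge1$,
$$P_p=1+s_{k_p},\qquad z^{-\tau}P_p=\bar p\,z^{1-\tau}P_p+z\cdot\frac{1-|p|^2}{z^\tau(z-p)} .\tag{2}$$
Every score is therefore a multiple of the variance plus $\int s_f\,d\mu$ for a unique $f\in\mathcal R$. We identify the score with $f$.

By (2), energy-only scores are the sums $\sum_jw_jk_{a_j}$ with **real** weights. Scores of a lag bank include all sums $\sum_mw_mk_{p_m}$ with **complex** weights. Every lag score has at most simple poles at the $p_m$ and a pole of order at most four at $0$.

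Define
$$E_N(f)=\inf\Bigl\{\Bigl\|f-\sum_{j=1}^Nw_jk_{a_j}\Bigr\|:\ w_j\in\mathbb R,\ a_j\in\mathbb D\Bigr\}.$$
Let $N(M,\alpha,\varepsilon)$ be the least $N$ such that $E_N(f)\le\varepsilon\|f\|$ for every score of every $M$-mode lag bank with $|p_m|\le1-\alpha$. The replacement poles may depend on $f$, as learned poles would.

## 4 Theoretical Properties of Energy-Only Compression

### 4.1 What an arbitrary head can recover

Although $E_N$ is defined by linear scores, it also limits nonlinear heads. Write $\Phi$ for the standard normal distribution function.

**Proposition 1 (Information retained by energies).** Fix $f\in\mathcal R$ and distinct nonzero poles $a_1,\dots,a_N$. Let $\Pi$ be the orthogonal projection onto the real span of $1,P_{a_1},\dots,P_{a_N}$.

1. For small $t>0$, the positive densities $1\pm t(s_f-\Pi s_f)$ have the same variance and the same $N$ energies. Their $f$-scores differ by $\|s_f-\Pi s_f\|$ times their $L^2$ distance.
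2. Consider circular complex Gaussian records of length $T$, with class densities $1$ and $1+T^{-1/2}s_f$. As $T\to\infty$, the best balanced accuracy from the whole record tends to $\Phi(\|s_f\|/2)$. If $f$ is a lag score, thresholding its empirical value attains this limit. The best balanced accuracy of any measurable function of the sample variance and the $N$ empirical energies tends to $\Phi(\|\Pi s_f\|/2)$.

The infimum of $\|s_f-\Pi s_f\|$ over the poles is $\sqrt2E_N(f)$. Thus $E_N(f)^2/\|f\|^2$ is the infimal fraction of the Fisher information $\|s_f\|^2$ lost by $N$ energies.

### 4.2 The uniform exchange rate

**Theorem 1 (Sharp exchange rate).** Put
$$\Lambda=\log\frac1\varepsilon,\qquad \ell=\min\Bigl\{2\Lambda,\ \log\frac1{M\alpha}\Bigr\}.$$
As $\ell\to\infty$, uniformly in $M$, $\alpha$ and $\varepsilon$,
$$N(M,\alpha,\varepsilon)=\Bigl(\frac2{\pi^2}+o(1)\Bigr)\,M\,\ell\Bigl(\Lambda-\frac\ell4\Bigr).$$
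In particular, when $\alpha\le\varepsilon^2/M$, or when there is no damping floor, the count is $(2/\pi^2+o(1))M\log^2(1/\varepsilon)$.

The upper bound assumes no separation of the poles and no bound on the weights. It covers tightly clustered poles with large cancelling residues. The lower bound uses only lags zero and one.

The formula has a geometric reading. A vortex at distance $\alpha$ from $\mathbb T$ must be carried inward. At distance $\alpha e^u$, its visible size has fallen by $e^{-u/2}$, and carrying it costs $(2/\pi^2)(\Lambda-u/2)$ modes per unit of $u$. The path ends when the vortex becomes negligible, or when the $M$ paths merge at distance $1/M$.

ALPHABET gives each mode its own direction $c\in\mathbb C^D$ in a real feature process. A scalar symbol $s$ in that direction has matrix symbol
$$\tfrac12\bigl[s(\theta)\,\bar cc^\top+s(-\theta)\,cc^*\bigr].\tag{3}$$
We compare matrix scores by the $L^2$ Frobenius norm of their symbols after subtracting the mean. This gives both banks the zero-lag covariance for free.

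**Corollary 1 (Semi-orthogonal frames).** Suppose the real and imaginary parts of the lag bank's $M$ directions are $2M$ orthonormal vectors, and its poles are arbitrary. Allow each energy-only mode any pole and any direction in $\mathbb C^D$. The worst-case number of energy-only modes for relative error $\varepsilon$ is $(2/\pi^2+o(1))M\log^2(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $M$ and $D\ge2M$.

### 4.3 The rate for a fixed score

Call $q(p)=\operatorname{Im}\operatorname{Res}_pf$ the *circulation* of $f$ at $p$. The circulations sum to zero. A compact set $K\subset\mathbb D$ is *balanced* if it contains every point of nonzero circulation and each of its connected components has total circulation zero.

Let $g(z,a)=\log|(1-\bar az)/(z-a)|$. The Green capacity $\operatorname{cap}K$ is the reciprocal of the least value of $\iint g\,d\sigma\,d\sigma$ over probability measures $\sigma$ on $K$. Set
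$$\kappa(f)=\inf\{\operatorname{cap}K:\ K\text{ balanced}\}.$$

**Theorem 2 (Exact geometric rate).** Let $f\in\mathcal R$. If all residues of $f$ are real, then $E_N(f)=0$ for large $N$. Otherwise $0<\kappa(f)<\infty$ and
$$\lim_{N\to\infty}E_N(f)^{1/N}=e^{-1/\kappa(f)}.$$
In that case, let $q_*$ be the smallest nonzero modulus of a subset sum of the circulations. Then, for every $N$,
$$E_N(f)\ge\frac{q_*}{4\sqrt n}\,e^{-n/\kappa(f)},\qquad n=N+\deg f+1.\tag{4}$$

Suppose exactly two points $a,a'$ carry circulation. By Grötzsch's theorem, the hyperbolic segment has the least capacity among continua joining them (Lehto and Virtanen 1973, Chapter II). Hence
$$\frac1{\kappa(f)}=\mathsf m\Bigl(\Bigl|\frac{a-a'}{1-\bar aa'}\Bigr|\Bigr),\qquad \mathsf m(r)=\frac\pi2\,\frac{\mathsf K(\sqrt{1-r^2})}{\mathsf K(r)},\tag{5}$$
where $\mathsf K$ is the complete elliptic integral of the first kind.

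## 5 Worked Examples

### 5.1 One lag moment

For $f=ik_p$, the circulation sits at $p$ and $0$, so the rate is $e^{-\mathsf m(|p|)}$. ALPHABET's damping floor permits $|p|\approx0.999$, where $\mathsf m\approx0.549$. Asymptotically, each further decimal digit of this single coordinate costs about $4.2$ energy-only modes.

### 5.2 Moving-average controls

Whittle's score for distinguishing white noise from a density $\varrho$ has symbol $1-1/\varrho$. The MA(5) control of Ko et al. has $\varrho=|a+bz^{-5}|^2$, where we may take $0<b<a$. Comparing Fourier series gives
$$\frac1\varrho=\frac1{5(a^2-b^2)}\sum_{p^5=-b/a}P_p .$$
Five suitably placed energies therefore compute its Whittle score exactly.

This is a special property. Take a circular complex MA(2) excitation with $\varrho=|z-p|^2|z-\bar p|^2$ and $p\in\mathbb D$ nonreal. Then $1/\varrho$ is a constant plus $s_f$, where
$$f=wk_p+\bar wk_{\bar p},\qquad w=\frac{p}{(1-|p|^2)(p-\bar p)(1-p^2)} .$$
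The weight is real only when $\operatorname{Re}p=0$. In every other case, two lag modes compute the score exactly and no finite energy-only bank does. The optimal rate is given by (5) for the pair $p,\bar p$.

## 6 Discussion and Limitations

The comparison holds the feature process fixed, as does the spectral theory of Ko et al. An encoder that supplies delayed copies of its features can turn lag moments into energies by polarization. Our lower bounds do not cover that change of encoder.

The errors are infima. Approaching them can require nearby poles with large opposite weights, and the upper bound in Corollary 1 lets several modes read one direction. Bounds on the weights or orthogonality constraints could raise the cost. The lower bounds remain valid under either restriction. Finally, Theorem 1 is asymptotic, and we do not claim that it accounts for the size of the reported ablation loss.

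## 7 Conclusion

Energies and lag moments identify the same spectra but need different numbers of modes. The difference is the circulation of the score, which real residues cannot supply. Its cost is a minimal Green capacity per unit of logarithmic accuracy for a fixed score, and $(2/\pi^2+o(1))\log^2(1/\varepsilon)$ energies per lag mode in the worst case.

## Appendix A: Proofs

### A.1 Conventions and dipoles

The letter $C$ denotes an absolute constant that may change between occurrences. Subscripts show any dependence. Put $y(a)=1-|a|$, and normalize hyperbolic distance by $d(0,r)=\log\frac{1+r}{1-r}$. We use
$$G(u)=\log\coth\frac{|u|}2=2\sum_{j\ge1\text{ odd}}\frac{e^{-j|u|}}j,\qquad\int_{\mathbb R}G=\frac{\pi^2}2,$$
and
$$J=\int_0^\ell\Bigl(\Lambda-\frac u2\Bigr)du=\ell\Bigl(\Lambda-\frac\ell4\Bigr),\qquad \frac{\ell\Lambda}2\le J\le\Lambda^2 .$$

The *Blaschke product of* $f\in\mathcal R$ is the finite Blaschke product $B$ whose zeros are the poles of $f$, with multiplicity. Then $h=fB$ is holomorphic on $\overline{\mathbb D}$ and $\|h\|=\|f\|$.

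Let $\mathcal S_n$ be the rational functions that are finite at infinity and have at most $n$ poles, counted with multiplicity, all in $\mathbb D$.

**Lemma 1 (Dipoles).** If $S\in\mathcal S_n$, then $E_{2n}(S')=0$.

*Proof.* After an arbitrarily small perturbation, $S$ is a constant plus at most $n$ terms $c/(z-a)$. The derivative of such a term is the uniform limit on $\mathbb T$ of $(k_{a-tc}-k_a)/t$ as real $t\to0$. ∎

### A.2 Proof of Proposition 1

Part 1 follows because $s_f-\Pi s_f$ is bounded and orthogonal to $1,P_{a_1},\dots,P_{a_N}$.

For part 2, let $\mathsf T(u)$ be the $T\times T$ Toeplitz matrix of a bounded real symbol $u$. For the record $e$, put
$$Y_T(u)=T^{-1/2}\bigl(e^*\mathsf T(u)e-\operatorname{tr}\mathsf T(u)\bigr).$$
The eigenvalues of $T^{-1/2}\mathsf T(u)$ are $O(T^{-1/2})$, and their squares sum to $\|u\|^2+o(1)$. Under white noise, diagonalization shows that $Y_T(u)$ converges in law to $\mathcal N(0,\|u\|^2)$. By linearity, the convergence is joint over finitely many symbols. The same diagonalization shows that the log-likelihood ratio is
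$$Y_T(s_f)-\tfrac12\|s_f\|^2+o_P(1).$$
This gives the optimal limit $\Phi(\|s_f\|/2)$, attained by thresholding $Y_T(s_f)$.

Start a mode at zero and continue it past time $T$ with zero input. Then $(1-|p|^2)\sum_tZ_t\overline{Z_{t-\tau}}$ is exactly the Toeplitz form with symbol $z^\tau P_p$. The terms with $t>T$ form a quadratic form of bounded trace norm. So each empirical score, centered and multiplied by $\sqrt T$, differs from the corresponding $Y_T$ by $o_P(1)$.

Let $\mathbf Y_T$ be the vector of the sample variance and energies, centered under white noise and scaled in this way. Its limiting covariance is the Gram matrix of $1,P_{a_1},\dots,P_{a_N}$. This is nonsingular because the poles are distinct and nonzero. By Le Cam's third lemma, the limit under the second class is the same Gaussian shifted by a vector of Mahalanobis length $\|\Pi s_f\|$.

To cover all measurable heads, we need convergence in total variation. Under either class, $\xi\cdot\mathbf Y_T$ is a constant plus a Hermitian form in $T$ standard complex Gaussians. For large $T$, its operator norm is $O(|\xi|/\sqrt T)$ and its squared Frobenius norm is at least a fixed multiple of $|\xi|^2$. A fixed fraction of its eigenvalues therefore have modulus at least a fixed multiple of $|\xi|/\sqrt T$. For some $c>0$,
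$$\bigl|\mathbb E\,e^{i\xi\cdot\mathbf Y_T}\bigr|\le(1+c|\xi|^2/T)^{-cT}.$$
This bound decreases in $T$ and is eventually integrable. Fourier inversion and Scheffé's lemma give convergence in total variation. The best balanced accuracy is $\frac12+\frac12d_{\rm TV}$, so it tends to $\Phi(\|\Pi s_f\|/2)$. ∎

### A.3 Lower bound in Theorem 1

Let $\zeta_m=e^{2\pi im/M}$ and $p_m=(1-\alpha)\zeta_m$. Take
$$f=i\sum_{m=1}^Mk_{p_m}=iM\sum_{j\ge1}(1-\alpha)^{jM}z^{-jM-1},\qquad\|f\|^2\le\frac M{2\alpha}.$$
Suppose $E_N(f)\le\varepsilon\|f\|$. Choose an $N$-mode energy-only score $\tilde f$ such that $\Delta=f-\tilde f$ has $\|\Delta\|\le2\varepsilon\|f\|$. The Blaschke product $B$ of $\Delta$ has at most $N+M+1$ zeros.

For $0\le u\le\ell-\log\ell$, put $r=\alpha e^u\le1/(M\ell)$ and
$$w_m(z)=\frac{\zeta_m-z}{\zeta_m+z},\qquad\Gamma_m=\{|w_m|=r\},\qquad\beta_m=\inf_{\Gamma_m\cap\mathbb D}|B| .$$
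For large $\ell$, the circle $\Gamma_m$ lies within distance $3r$ of $\zeta_m$. It encloses $p_m$ and no other pole of $f$. We ignore the finitely many $u$ for which a circle meets a pole of $\Delta$.

**The product is small on the circles.** The residues of $\tilde f$ are real, so the residues of $\Delta$ inside $\Gamma_m$ sum to a number with imaginary part one. Thus $\int_{\Gamma_m}|\Delta|\,|dz|\ge2\pi$. Set $H=\Delta B$ in $\mathbb D$ and $H=\Delta$ outside. Then
$$2\pi\beta_m\le\int_{\Gamma_m}|H|\,|dz| .$$

Arc length on $\bigcup_m\Gamma_m\cap\mathbb D$ gives mass at most $Cs$ to a Carleson box of side $s$. Indeed, the box meets at most $C(sM+1)$ circles, each in length at most $C\min(s,r)$. Carleson's embedding theorem says that such a measure integrates $|h|^2$ to at most $C\|h\|^2$ for every $h$ in the Hardy space (Garnett 2007, Chapter II). Apply it to $\Delta B$, and to $\Delta(1/z)$ for the exterior arcs. Cauchy–Schwarz gives
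$$\sum_m\beta_m^2\le Cr\|\Delta\|^2\le CMe^{u-2\Lambda}.$$
By the arithmetic–geometric mean inequality,
$$\sum_m\log\frac1{\beta_m}\ge M\Bigl(\Lambda-\frac u2-C\Bigr).\tag{6}$$

**Each zero contributes a bounded amount.** We have $\log(1/\beta_m)\le\sum_a\sup_{z\in\Gamma_m\cap\mathbb D}g(z,a)$, where $a$ runs over the zeros of $B$. Since $w_m$ maps $\mathbb D$ onto the right half-plane, for $z\in\Gamma_m\cap\mathbb D$,
$$g(z,a)=\log\frac{|w_m(z)+\overline{w_m(a)}|}{|w_m(z)-w_m(a)|}\le G\bigl(\log r-\log|w_m(a)|\bigr).\tag{7}$$
The integral of this bound in $u$ is at most $\pi^2/2$. Use it for one index $m(a)$ for which $\zeta_{m(a)}$ is nearest to $a$.

For $m\ne m(a)$, we have $|a-\zeta_m|\ge2/M$, and hence $|z-a|\ge|\zeta_m-a|/2$ on $\Gamma_m$. Therefore
$$g(z,a)\le\frac{(1-|z|^2)(1-|a|^2)}{2|z-a|^2}\le12\,r\,P_a(\zeta_m).$$
On the arc of length $\pi/M$ running from $\zeta_m$ toward $\arg a$, the kernel $P_a$ is at least $P_a(\zeta_m)$. These arcs are disjoint and $P_a$ has mean one, so $\sum_{m\ne m(a)}P_a(\zeta_m)\le2M$. For $a=0$ this bound is immediate. The indices $m\ne m(a)$ thus contribute at most $24rM$, whose integral in $u$ is at most $24/\ell$.

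Integrating (6) now gives
$$(N+M+1)\Bigl(\frac{\pi^2}2+\frac{24}\ell\Bigr)\ge M(J-\Lambda\log\ell-C\ell).$$
Since $J\ge\ell\Lambda/2$ and $\Lambda\ge\ell/2$, it follows that $N\ge(2/\pi^2-o(1))MJ$ uniformly. ∎

### A.4 Upper bound in Theorem 1

For a compactly supported complex measure $\nu$ on $\mathbb D$, write $\hat\nu(z)=\int(z-a)^{-1}d\nu(a)$. We represent $f$ in this form, split $\nu$ into local pieces of total mass zero, and approximate each piece by a derivative. Put $\psi_a=y(a)^{1/2}P_a$.

**Lemma 2 (Adding local errors).** If a finite set $X\subset\mathbb D$ is hyperbolically $\delta$-separated and $0\le t_a\le1$, then
$$\Bigl\|\sum_{a\in X}t_a\psi_a\Bigr\|^2\le C_\delta\sum_{a\in X}t_a .$$

*Proof.* Among the points with $2^{-k-1}<y\le2^{-k}$, at most $C_\delta$ lie over any arc of length $2^{-k}$. Their Poisson kernels therefore sum to at most $C_\delta2^k$ pointwise. Summing over $k$ gives
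$$\sum_{a':\,y(a')\ge y(a)}\psi_{a'}\le C_\delta\,y(a)^{-1/2}.$$
The inner product of this sum with $\psi_a$ is at most $C_\delta$, because $P_a$ has mean one. Expand the square and order each pair by $y$. ∎

**Lemma 3 (Local approximation).** For each $L\ge1$ there are constants $C_L,t_L$ with the following property. If $\nu$ has total mass zero and is supported within hyperbolic distance $L$ of $v$, then for every $n\ge0$ some $S\in\mathcal S_n$ satisfies
$$|\hat\nu-S'|\le C_L\,|\nu|(\mathbb D)\,e^{-n/t_L}\,P_v\quad\text{on }\mathbb T.$$
If $\nu$ is a multiple of $\delta_a-\delta_v$, one may replace $t_L$ by a number $\tau_L$ with $\tau_L/L\to1/\pi^2$ as $L\to\infty$.

*Proof.* For a disc automorphism $\phi$ with $\phi(v)=0$,
$$\frac{\phi'(z)}{\phi(z)-\phi(a)}=\frac1{z-a}+\frac{\bar v}{1-\bar vz},$$
and $|\phi'|=P_v$ on $\mathbb T$. The last term integrates to zero against $\nu$, and composition with $\phi$ preserves $\mathcal S_n$. We may therefore take $v=0$, with $\nu$ supported in $|a|\le\tanh(L/2)$. Truncating
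$$\hat\nu(z)=\sum_{k\ge1}z^{-k-1}\int a^k\,d\nu(a)$$
after $k=n$ proves the first claim.

For the second claim, rotate so that $a>0$. We must approximate $\int_0^a(z-x)^{-2}dx$. For $n\ge2$, let $u_1,\dots,u_{2n-1}$ be equally spaced from $-\sqrt L$ to $L+\sqrt L$, with spacing $\sigma$. Put $x_j=\tanh(u_j/2)$, $x_{2n}=0$, and
$$\omega(x)=\prod_{j=1}^{2n}(1-x_jx),\qquad\mathcal B(x)=\frac{\prod_{j=1}^{2n}(x-x_j)}{\omega(x)} .$$
For $x=\tanh(u/2)$ with $0\le u\le L$, monotonicity of $G$ on $(0,\infty)$ gives, as $n\to\infty$,
$$\log\frac1{|\mathcal B(x)|}\ge\sum_{j<2n}G(u-u_j)\ge\frac2\sigma\int_\sigma^{\sqrt L}G=(c_L+o(1))n,$$
where
$$c_L=\frac4{L+2\sqrt L}\int_0^{\sqrt L}G,\qquad Lc_L\to\pi^2\ \text{ as }L\to\infty .$$

Gauss quadrature for the weight $dx/\omega(x)$ on $[0,a]$ gives $n$ nodes $\xi_i\in(0,a)$ and weights $\lambda_i>0$ such that $\sum_i\lambda_iF(\xi_i)=\int_0^aF$ whenever $\omega F$ is a polynomial of degree less than $2n$. This class contains the constants, so $\sum_i\lambda_i=a$. As a function of $x$, it also contains
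$$\frac1{z-x}-\frac{\mathcal B(x)}{\mathcal B(z)(z-x)}$$
and the $z$-derivative of this expression.

On $\mathbb T$ we have $|\mathcal B|=1$ and $|\mathcal B'|\le C_Ln$. The quadrature error for $(z-x)^{-2}$ is therefore at most $C_Ln\max_{[0,a]}|\mathcal B|$. The quadrature sum is the derivative of a member of $\mathcal S_n$. Take $\tau_L=(1+1/L)/c_L$, and enlarge $C_L$ to cover small $n$ with $S=0$. ∎

**Lemma 4 (Spreading the residues).** Let $f\in\mathcal R$ have degree $n$, norm one, and Blaschke product $B$. Put $\Omega=\{z\in\mathbb D:|B(z)|<2/3\}$. Every component of $\Omega$ contains a pole of $f$, and $\Omega$ is covered by at most $Cn$ hyperbolic unit balls. Moreover, $f=\hat\nu$ on $\mathbb T$ for a measure of total mass zero, compactly supported in $\Omega$, with
$$\int y^{-1/2}\,d|\nu|\le C\sqrt n .$$

*Proof.* The first claim is the minimum modulus principle.

Let $X$ be a maximal $1$-separated subset of $\Omega$. Its unit balls cover $\Omega$, and its balls of radius $1/2$ are disjoint. On the latter, Schwarz–Pick bounds $1-|B|^2$ below by a positive absolute constant. Hardy's inequality states that $\int U^2y^{-2}dA\le4\int|\nabla U|^2dA$ for smooth $U$ vanishing on $\mathbb T$. Hence
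$$\#X\le C\int_{\mathbb D}\frac{(1-|B|^2)^2}{y^2}\,dA\le C\int_{\mathbb D}|B'|^2dA\le Cn .$$

Fix a smooth $\chi$ equal to zero on $|w|\le1/4$ and one on $|w|\ge1/2$. The function $f\cdot(\chi\circ B)$, extended by $f$ outside $\mathbb D$, is smooth on $\mathbb C$ and vanishes at infinity. By the Cauchy–Pompeiu formula it equals $\hat\nu$, where
$$d\nu=\pi^{-1}f\,\bar\partial(\chi\circ B)\,dA .$$
The total mass is zero because $f=O(z^{-2})$.

With $h=fB$, the density of $\nu$ is at most $C|h||B'|\le C|h|/y$ in modulus. The function $|h|$ is bounded by the Poisson integral of its boundary values. By Harnack's inequality, the unit ball about $a\in X$ thus contributes at most $C\langle\psi_a,|h|\rangle$ to $\int y^{-1/2}d|\nu|$. Sum over $X$, and use $\|h\|=1$ and Lemma 2. ∎

Now let $f$ be a score of an $M$-mode lag bank with $|p_m|\le1-\alpha$ and $\|f\|=1$. Its degree is at most $M+4$. Take $\Omega$ and $\nu$ from Lemma 4, and put $\lambda=y^{-1/2}|\nu|$, so that $\lambda(\mathbb D)\le C\sqrt M$.

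**The tree.** Fix an integer $b\ge4$. At level $k\ge1$, partition $\mathbb T$ into $b^k$ equal half-open arcs, refining the previous level. An arc $I$ with midpoint $\zeta$ has node $v=(1-b^{-k})\zeta$ and box
$$D_v=\{z\in\mathbb D:\ y(z)\le b^{-k},\ z/|z|\in I\}.$$
The root is $0$, with box $\mathbb D$. Write $v^+$ for the parent of $v$. The cell $W_v$ is $D_v$ with the boxes of its children removed.

The nodes are hyperbolically separated, and $W_v$ lies within distance $C_b$ of $v$. Moving first radially and then along a circle shows that $d(v,v^+)\le L:=\log b+C$.

Call a non-root node *cut* if $\partial D_v$ meets $\Omega$. Some rotation of the tree has at most $CM$ cut nodes. To see this, rotate uniformly at random and consider a unit ball about $a$. The ball meets the inner circular sides of at most $C$ boxes. It can meet radial sides only at levels with $b^k\le C/y(a)$, and at such a level it meets at most $Cy(a)b^k$ of them in expectation. These bounds sum to at most $C$. Lemma 4 now gives the claim, and we fix such a rotation.

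**Splitting the measure.** Since $\nu(\mathbb D)=0$,
$$\nu=\sum_v\bigl(\nu|_{W_v}-\nu(W_v)\delta_v\bigr)+\sum_{v\ne0}\nu(D_v)(\delta_v-\delta_{v^+}).$$
Indeed, the coefficient of $\delta_v$ in the second sum is $\nu(W_v)$. Only finitely many terms are nonzero, and each has total mass zero. Call them *cell pieces* and *edge pieces*, respectively.

Define the *size* $x$ of a piece at $v$ as its total variation divided by $y(v)^{1/2}$. A cell piece has size at most $2\lambda(W_v)$. An edge piece has size at most $2\int_{D_v}(y/y(v))^{1/2}d\lambda$. Summing a geometric series over the boxes containing each point gives
$$\sum_{\text{pieces}}x\le C\sqrt M.\tag{8}$$

**Allocating poles.** Set
$$\eta=\frac{\varepsilon}{\Lambda^2\sqrt M},\qquad\varphi(x)=\log\Bigl(1+\frac x\eta\Bigr).$$
The function $\varphi$ is increasing, concave and subadditive. Apply Lemma 3 to each piece with
$$n=\lceil t\log_+(x/\eta)\rceil\le(t+2)\varphi(x),\tag{9}$$
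where $t=\tau_L$ for edge pieces and $t=t_{C_b}$ for cell pieces. The error of a piece is at most $C_b\min(x,\eta)\psi_v$.

Let $S$ be the sum of the approximating rational functions. Applying Lemma 2 separately to cells and edges gives
$$\|f-S'\|^2\le C_b\,\eta^2\sum_{\text{pieces}}\varphi(x).\tag{10}$$

**Counting exceptional pieces.** Call the following pieces *exceptional*: all nonzero cell pieces, edges at cut nodes, and edges at nodes with $y(v)\ge1/M$. There are at most $C_bM$ of them, since a unit ball meets at most $C_b$ cells. By concavity and (8), for large $\ell$,
$$\sum_{\text{exceptional}}\varphi(x)\le C_bM\Lambda .\tag{11}$$

**Counting the remaining edges.** At a remaining node $v$, every component $U$ of $\Omega$ lies inside $D_v$ or is disjoint from it. A component inside $D_v$ does not contain $0$, so it contains some $p_m$. At most $M$ components are therefore involved.

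For such a component, the boxes containing it form a chain $v_0,v_1,\dots$, starting with the smallest. Because $U$ contains a pole,
$$y(v_j)=b^jy(v_0)\ge b^j\alpha .$$
The component contributes at most $2\lambda(U)b^{-j/2}$ to the size of the edge at $v_j$. That edge is exceptional unless $j\log b<\ell_0$, where $\ell_0=\log\frac1{M\alpha}$.

Use subadditivity to separate the components, and then concavity to average over them. With $\Lambda'=\Lambda+2\log\Lambda+C$, this gives
$$\begin{aligned}\sum_{\text{remaining}}\varphi(x)&\le M\sum_{0\le j<\ell_0/\log b}\log\bigl(1+e^{\Lambda'}b^{-j/2}\bigr)\\&\le M(\Lambda'+1)+\frac M{\log b}\int_0^{\ell_0}\log\bigl(1+e^{\Lambda'-u/2}\bigr)du .\end{aligned}$$
Since $\log(1+e^s)\le s_++e^{-|s|}$, the integral is at most
$$J+(\Lambda'-\Lambda)\min(\ell_0,2\Lambda')+4\le J+C\ell\log\Lambda .$$
For fixed $b$, as $\ell\to\infty$, we conclude that
$$\sum_{\text{remaining}}\varphi(x)\le(1+o(1))\frac{MJ}{\log b}.\tag{12}$$

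By (10)–(12) and $J\le\Lambda^2$, we have $\|f-S'\|^2\le C_b\varepsilon^2/\Lambda^2$. This is at most $\varepsilon^2$ for large $\ell$. Lemma 1, together with (9), (11) and (12), gives
$$N(M,\alpha,\varepsilon)\le(1+o(1))\frac{2(\tau_L+2)}{\log b}MJ+C_bM\Lambda .$$
All estimates are uniform in $f$, $M$, $\alpha$ and $\varepsilon$, and $\Lambda/J\le2/\ell$. Let $\ell\to\infty$ and then $b\to\infty$. The coefficient of $MJ$ tends to $2/\pi^2$. ∎

### A.5 Proof of Corollary 1

Let $c_1,\dots,c_M$ be the directions of the lag bank. The vectors $\bar c_m/\sqrt2$ and $c_m/\sqrt2$ are orthonormal. In this system, (3) shows that a lag score is diagonal with entries $s_{f_m}(\pm\theta)$, where $f_m$ is a score of mode $m$ alone. Applying Theorem 1 with one mode to each $f_m$ gives the upper bound.

For the lower bound, fix $M$, $\varepsilon$ and a sufficient number $N$ of modes. Choose distinct points $\zeta_m$ on the open upper semicircle. Take $p_m=(1-\alpha)\zeta_m$ and $f_m=ik_{p_m}$, and choose an energy-only score with poles $a_j$ and relative error at most $2\varepsilon$.

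By (3), the diagonal entry of this score at $\bar c_m/\sqrt2$ is a real combination of the $P_{a_j}$ and $P_{\bar a_j}$. Its mean-zero part is therefore $s_{\tilde f_m}$, where $\tilde f_m$ has real residues. The errors $\Delta_m=f_m-\tilde f_m$ satisfy $\sum_m\|\Delta_m\|^2\le CM\varepsilon^2/\alpha$.

Let $B$ vanish at $0$ and at all the points $p_m$, $a_j$ and $\bar a_j$. The argument of A.3, applied to $\Delta_m$ on $\Gamma_m$, gives $\beta_m^2\le Cr\|\Delta_m\|^2$. Hence (6) holds for almost every $u\in[0,2\Lambda]$ once $\alpha$ is small.

Fix disjoint discs about the $\zeta_m$, contained in the upper half-plane. At most $N+M$ zeros of $B$ lie in these discs. By (7), a zero in the $m$th disc contributes at most $\pi^2/2$ to $\int\log(1/\beta_m)\,du$. A zero outside that disc contributes $o(1)$ as $\alpha\to0$, uniformly in its position. Integrating (6) and letting $\alpha\to0$ gives
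$$(N+M)\frac{\pi^2}2\ge M(\Lambda^2-C\Lambda).\qquad∎$$

### A.6 Proof of Theorem 2

If all residues of $f$ are real, subtract $\sum_p(\operatorname{Res}_pf)k_p$. The remainder has no residues, so it is the derivative of a rational function. Lemma 1 gives $E_N(f)=0$ for large $N$.

Suppose now that some circulation is nonzero, and write $\kappa=\kappa(f)$. A large closed disc is balanced, so $\kappa<\infty$. Every balanced set has a component joining two distinct poles, so Grötzsch's theorem gives $\kappa>0$.

**Lower bound.** Let $\Delta$ be $f$ minus an $N$-mode energy-only score. It has the same circulations as $f$ and degree $n'\le n$. Let $B$ be its Blaschke product, and put
$$h=\Delta B,\qquad\delta=\frac{2\sqrt n\,\|\Delta\|}{q_*}.$$
It suffices to show that $2\delta\ge e^{-n/\kappa}$, so assume $2\delta<1$. The coarea formula and Cauchy–Schwarz give
$$\begin{aligned}\int_\delta^{2\delta}\!\!\int_{|B|=t}|\Delta|\,|dz|\,dt&\le\frac1\delta\Bigl(\int_{\mathbb D}|h|^2dA\Bigr)^{1/2}\Bigl(\int_{|B|<2\delta}|B'|^2dA\Bigr)^{1/2}\\&\le2\pi\sqrt n\,\|\Delta\|=\pi q_*\delta .\end{aligned}$$
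Some regular value $t\in(\delta,2\delta)$ therefore has $\int_{|B|=t}|\Delta|\,|dz|<2\pi q_*$.

By the residue theorem, the total circulation in each component of $K=\{|B|\le t\}$ has modulus less than $q_*$. It is therefore zero, and $K$ is balanced. The equilibrium potential of $K$, normalized to equal one on $K$, is $\min\{1,\log|B|/\log t\}$. Its mass is $n'/\log(1/t)$. Thus
$$\kappa\le\operatorname{cap}K=\frac{n'}{\log(1/t)},$$
which gives $2\delta>t\ge e^{-n/\kappa}$ and proves (4).

**Upper bound.** We use the following consequence of the Gonchar–Rakhmanov theorem (Baratchart, Stahl, and Yattselev 2012, Theorem 5).

> Let $F$ be holomorphic near $\{|z|\ge1\}\cup\{\infty\}$ and vanish at infinity. Suppose it continues along every path in $\mathbb D$ avoiding a finite nonempty set of branch points. If $F$ is single-valued outside a compact $K\subset\mathbb D$ with connected complement, then its best uniform errors $\rho_j$ on $\mathbb T$ from $\mathcal S_j$ satisfy $\limsup_j\rho_j^{1/(2j)}\le e^{-1/\operatorname{cap}K}$.

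Take $F=i\sum_pq(p)\log(z-p)$, using the branch that vanishes at infinity. The function $f-F'\in\mathcal R$ has real residues, so $E_{N_0}(f-F')=0$ for some $N_0$.

Let $K$ be balanced. The winding number of a loop avoiding $K$ is constant on each component of $K$, so $F$ is single-valued in the unbounded component of the complement. Filling the holes of $K$ does not change its capacity.

For $\sigma<1$ close to one, apply the cited theorem to $F(\sigma z)$ and $K/\sigma$. Rescaling and the maximum principle give $S_j\in\mathcal S_j$ with
$$\limsup_{j\to\infty}\Bigl(\sup_{|z|\ge\sigma}|F-S_j|\Bigr)^{1/(2j)}\le e^{-1/\operatorname{cap}(K/\sigma)}.$$
Cauchy's estimate gives the same rate for $\|F'-S_j'\|$. By Lemma 1,
$$E_{N_0+2j}(f)\le\|F'-S_j'\|.$$
Finally, $g(z/\sigma,a/\sigma)-g(z,a)\to0$ uniformly on $K\times K$ as $\sigma\to1$, so $\operatorname{cap}(K/\sigma)\to\operatorname{cap}K$. Taking the infimum over balanced sets gives $\limsup_NE_N(f)^{1/N}\le e^{-1/\kappa}$. Together with (4), this proves the theorem. ∎
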